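\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\toP}{\stackrel{\mathcal P}{\longrightarrow}}
\newcommand{\toD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\bf\large An Elementary Proof of Asymptotic Normality for\\
Vector Autoregressive Models With Measurement Errors}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Patriota, Sato and Blas Achic proposed a closed-form estimator for a vector autoregression observed in normal noise of known covariance, and based a test of Granger causality on its asymptotic normality. We give a short proof of this asymptotic normality, for every dimension and order, which invokes no central limit theorem, no ergodic theorem and no truncation. The estimating function is a quadratic form in the noise variables and is affine in each innovation. The innovations can therefore be exchanged for normal ones, after which it is enough to diagonalize the form. The limiting covariance comes from a single identity. That identity also shows that one term of the covariance matrix in the original statement is wrong, and the theorem is proved with that term corrected.
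\end{abstract}

\section{\protect\centering INTRODUCTION}

Vector autoregressive (VAR) models are used in economics, genetics and neuroscience to decide whether the past of one series improves the prediction of another, which is causality in the sense of \citet{granger}. The series are often recorded with noise, and noise can create or conceal such relations \citep{nalatore,anderson}. A valid test needs an estimator that allows for the noise, together with its limiting distribution.

We use the notation of \citet{psb}. The $p$-dimensional latent series follows the VAR($r$) model
\begin{equation}\label{var}
z_t=a+Bz^*_{t-1}+q_t,\qquad t=1,\dots,n,
\end{equation}
where $B=(B_1\ \cdots\ B_r)$ and the innovations $q_t$ have mean zero and covariance $\Sigma$. For any series, a star denotes stacked lags, as in $z^*_{t-1}=(z_{t-1}^\top,\dots,z_{t-r}^\top)^\top$. The initial vector $z_0^*$ may be any random vector with finite second moments, so both the zero start and the stationary start are allowed.

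The model is assumed stable, that is, $\det(I_p-\sum_jB_j\zeta^j)\neq0$ for $|\zeta|\le1$. Its moving average coefficients,
\[
\Pi_j=0\quad(j<0),\qquad \Pi_0=I_p,\qquad \Pi_j=\sum_{k=1}^rB_k\Pi_{j-k}\quad(j>0),
\]
then decay geometrically. The stationary mean and autocovariances are $\mu=(I_p-\sum_jB_j)^{-1}a$ and $\gamma(h)=\sum_j\Pi_{j+h}\Sigma\Pi_j^\top$. Let $\Gamma_r(h)$ be the $pr\times pr$ matrix with $(k,l)$ block $\gamma(h+l-k)$. We assume that $\Gamma_r(0)$ is invertible, as it is whenever $\Sigma$ is.

The observations are
\begin{equation}\label{err}
Z_t=z_t+e_t,\qquad t=1-r,\dots,n,
\end{equation}
where the measurement errors $e_t$ have a known covariance $\Sigma_e$. Absence of Granger causality between two latent series means that certain entries of $B$ vanish. The main result of \citet{psb}, their Theorem~2, is that a corrected least squares estimator of $B$ is asymptotically normal with an explicit covariance matrix. Our purpose is to prove it more simply. The printed matrix contains an error, so the statement cannot be proved word for word. We prove it for all $p$ and $r$ with the correct matrix. Our remarks on that paper refer to its arXiv version.

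Section 2 discusses earlier arguments and states the theorem. Section 3 shows by examples why the correction, and our reading of the hypotheses, are needed. Section 4 concludes, and the proofs are in the Appendix.

\section{\protect\centering VAR WITH MEASUREMENT ERRORS}

For a scalar autoregression observed with error, \citet{chanda} studies modified Yule--Walker estimators, and \citet{sb} correct the Yule--Walker equations for the error variances. \citet{lyu} treat a high-dimensional normal VAR(1) by the EM algorithm. With $D=I_r\otimes\Sigma_e$, the estimator of \citet{psb} is
\begin{equation}\label{est}
\widehat B^\top=(S-D)^{-1}S_+,
\end{equation}
where $\bar Z^*=n^{-1}\sum_{t=1}^nZ^*_{t-1}$ and
\[
S=\frac1n\sum_{t=1}^n(Z^*_{t-1}-\bar Z^*)Z_{t-1}^{*\top},\qquad
S_+=\frac1n\sum_{t=1}^n(Z^*_{t-1}-\bar Z^*)Z_t^\top.
\]
It may be defined arbitrarily when $S-D$ is singular.

\citet{psb} linearize $\widehat B-B$, list the autocovariances of the resulting summands in six cases, and apply the central limit theorem for $M$-dependent sequences. The summands are uncorrelated beyond lag $r$. In general they are not $M$-dependent, because each involves all earlier innovations. There are two standard ways to close this gap.

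The first is to truncate the moving average expansion, apply the $M$-dependent theorem, and remove the truncation by a second passage to the limit, as in \citet[Section 7.3]{bd}. Quoting the limit theorem for sample autocovariances \citep{hannan} moves the work into the citation, and leaves infinite series and fourth cumulants to be cancelled. The second is to reduce the sum to a martingale \citep{gordin,kp}, prove that its conditional variance stabilizes, and apply a martingale central limit theorem. Both rest on a limit theorem for dependent variables.

The proof given here needs no such theorem. It uses the fact that no innovation is ever multiplied by itself in the estimating function. This allows the replacement method of \citet{lindeberg} to reduce the problem to normal innovations, where it becomes linear algebra.

The tools are classical. Comparing a quadratic form with its normal counterpart goes back to \citet{rotar}. The closest work in method is \citet{gt}, who obtain sharp bounds for forms with zero diagonal and apply them to nonstationary AR(1) processes; see also \citet{chatterjee} and \citet{moo}. Bounded absolute row and column sums are the condition used by \citet{kp}, and the linearization is that of \citet{psb}. What we need from these sources is proved in the Appendix.

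To state the result, let $\Theta_0=I_p$, $\Theta_j=-B_j$ for $1\le j\le r$, and $\Theta_j=0$ otherwise. Define the following matrices, of sizes $p\times p$, $pr\times pr$ and $p\times pr$:
\begin{equation}\label{RGN}
\begin{aligned}
R(h)&=1_{\{h=0\}}\Sigma+\sum_j\Theta_{j+h}\Sigma_e\Theta_j^\top,\\
G(h)&=\Gamma_r(h)+\big[1_{\{k=h+l\}}\Sigma_e\big]_{k,l=1}^r,\\
N(h)&=\big[\Theta_{h+l}\Sigma_e+\Sigma\Pi_{-h-l}^\top\big]_{l=1}^r.
\end{aligned}
\end{equation}
They are the stationary autocovariances of the error $Z_t-a-BZ^*_{t-1}$, those of the regressor $Z^*_{t-1}$, and the cross-covariances between the two. Let $K$ be the permutation matrix with $K(u\otimes v)=v\otimes u$ for $u\in\mathbb R^p$ and $v\in\mathbb R^{pr}$.

\begin{theorem}\label{main}
In the model (\ref{var})--(\ref{err}), let the $q_t$ be independent with $\sup_tE|q_t|^4<\infty$. Let the $e_t$ be independent $\mathcal N(0,\Sigma_e)$ vectors, independent of the sequence $(q_t)$. Then
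\[
\sqrt n\,\big(\vect(\widehat B^\top)-\vect(B^\top)\big)\toD\mathcal N(0,\Phi),
\]
where $\Phi=(I_p\otimes\Gamma_r(0)^{-1})\,T\,(I_p\otimes\Gamma_r(0)^{-1})$ and
\begin{equation}\label{T}
T=\sum_{h=-r}^r\Big\{R(h)\otimes G(h)+\big[N(h)\otimes N(-h)^\top\big]K\Big\}.
\end{equation}
\end{theorem}

Appendix \ref{A1} contains the proof. The innovations need not be identically distributed, and $\Sigma_e$ may be singular. The original statement speaks of white noise with finite fourth moments. Our hypothesis covers the i.i.d.\ case and the standard white noise of \citet{lutkepohl}, whose framework that paper follows. Appendix \ref{A3} covers martingale differences as well, and Section 3 shows that zero correlation alone is not enough.

To compare with the original formula, put $\Sigma_\vartheta=R(0)=\Sigma+\Sigma_e+BDB^\top$. For $h\ne0$, let $J_h$ be the $r\times r$ matrix with $(k,l)$ entry $1_{\{l-k=h\}}$, and let $J_0=0$. Then $G(0)=\Gamma_r(0)+D$, and $G(h)=\Gamma_r(h)+J_{-h}\otimes\Sigma_e$ for $h\neq0$. Also
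\[
R(h)=R(-h)^\top=-B_h\Sigma_e+B(J_{-h}\otimes\Sigma_e)B^\top,\qquad 1\le h\le r.
\]
Substitution in (\ref{T}) gives
\[
\Phi=\Sigma_\vartheta\otimes\Gamma_r(0)^{-1}+(I_p\otimes\Gamma_r(0)^{-1})A_r(I_p\otimes\Gamma_r(0)^{-1}),
\]
where
\begin{align*}
A_r={}&\Sigma_\vartheta\otimes D+M_r-\sum_{h=1}^r\Big\{(B_h\Sigma_e)\otimes\Gamma_r(h)+(\Sigma_eB_h^\top)\otimes\Gamma_r(-h)\Big\}\\
&+\sum_{|h|<r}\big[B(J_{-h}\otimes\Sigma_e)B^\top\big]\otimes\Gamma_r(h),\\
M_r={}&\sum_{|h|<r}\Big\{R(h)\otimes J_{-h}\otimes\Sigma_e+\big[N(h)\otimes N(-h)^\top\big]K\Big\}.
\end{align*}
This is the formula of \citet{psb}, except that they have $B^\top\otimes(\Sigma_eBD)$ in place of $M_r$. The two agree if $p=r=1$, if $B=0$, or if $\Sigma_e=0$. For a VAR(1), the correct term is
\[
M_1=\big[(B\Sigma_e)\otimes(\Sigma_eB^\top)\big]K.
\]

The test for Granger causality follows. As in \citet{psb}, let $\widehat\Sigma$ be the sample covariance matrix of the vectors $Z_t-\widehat BZ^*_{t-1}$, minus $\Sigma_e+\widehat BD\widehat B^\top$. Let $\widehat\Phi$ be $\Phi$ evaluated at $(\widehat B,\widehat\Sigma)$.

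\begin{corollary}\label{wald}
Under the conditions of Theorem \ref{main}, suppose that $C\vect(B^\top)=d$, where $C$ has $m$ rows and $C\Phi C^\top$ is invertible. Then
\[
n\big(C\vect(\widehat B^\top)-d\big)^\top\big(C\widehat\Phi C^\top\big)^{-1}\big(C\vect(\widehat B^\top)-d\big)\toD\chi^2(m).
\]
\end{corollary}

\section{\protect\centering EXAMPLES}

The need for a correction can be seen without Theorem \ref{main}. Take $p=2$, $r=1$, $\Sigma=\Sigma_e=I_2$, and let $b_{12}=1/2$ be the only nonzero entry of $B$. The printed term $B^\top\otimes B$ is not symmetric, while the rest of $A_1$ is. The printed $\Phi$ is therefore not a covariance matrix.

The difference persists under the hypothesis of no Granger causality. Take $r=1$, $B=\frac12I_2$, $\Sigma=\frac34I_2$ and $\Sigma_e=I_2$. Then $\gamma(0)=I_2$, $R(0)=G(0)=2I_2$, $G(\pm1)=\frac12I_2$ and $R(\pm1)=N(0)=-\frac12I_2$. Hence $\Phi=\frac72I_4+\frac14K$, whereas the printed formula gives $\frac{15}4I_4$. The asymptotic variance of $\widehat b_{12}$ is $7/2$ rather than $15/4$.

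For $r\ge2$ the scalar case is also affected. Take $p=1$, $B=(0\ \ \frac12)$, $\Sigma=\frac34$ and $\Sigma_e=1$. Then $\Gamma_2(0)=I_2$, and the lags $0$, $\pm1$ and $\pm2$ contribute $4$, $-\frac74$ and $-\frac12$ to the first entry of (\ref{T}). Thus $\Phi_{11}=7/4$, which is half the printed value $7/2$.

We turn to the hypotheses, taking $p=r=1$ and $a=B=z_0=0$. Let $\Sigma_e=1$ and $q_t=\sqrt V g_t$, where the $g_t$ are independent standard normal variables and $V$ is independent of them and uniform on $\{\frac12,\frac32\}$. These innovations are stationary and uncorrelated, with all moments finite. Given $V$, Theorem \ref{main} yields the limit $\mathcal N(0,(1+1/V)^2)$. The unconditional limit is a mixture of two different centered normal laws, and is not normal.

Finiteness of each fourth moment, with no uniformity, is not enough either. Let $\Sigma_e=0$, and let the independent $q_t$ equal $\pm t$ with probability $1/(2t^2)$ each, and $0$ otherwise. With positive probability the sequence is $1,2,0,0,\dots$, and on that event $\widehat B\to2/5\neq B$.

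\section{\protect\centering CONCLUSION}

The asymptotic normality of the corrected estimator follows from a Taylor expansion and the diagonalization of a symmetric matrix. The argument also explains the hypotheses. Stability bounds the row sums of that matrix. An innovation is never multiplied by itself, so the limit depends on its law only through $\Sigma$. A measurement error is multiplied by itself, which is why its law has to be specified. Wald tests based on the estimator should use the covariance given by (\ref{T}).

\appendix
\section{\protect\centering PROOFS}

\subsection{Proof of Theorem \ref{main}}\label{A1}

We first prove a proposition on quadratic forms, then express the estimation error through such forms, and finally compute one covariance. Besides standard inequalities, we use L\'evy's continuity theorem, the Cram\'er--Wold device, Slutsky's lemma, and the identity of \citet{isserlis} for centered jointly normal variables,
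\begin{equation}\label{iss}
\Cov(U_1U_2,U_3U_4)=E(U_1U_3)E(U_2U_4)+E(U_1U_4)E(U_2U_3).
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, and $c$ denotes constants that do not depend on $n$ or on time indices.

Stack $e_{1-r},\dots,e_n,q_1,\dots,q_n$ into a vector $\xi$. Its $2n+r$ blocks $\xi_j$ are independent and centered, with bounded fourth moments. Let $\tilde\xi$ be the same vector with the $q_s$ replaced by $\mathcal N(0,\Sigma)$ vectors $\tilde q_s$, independent of each other and of $\xi$. Call a nonrandom matrix depending on $n$ \emph{regular} if its absolute row sums and column sums are bounded uniformly in $n$. Transposes, products and fixed linear combinations of regular matrices are regular.

\begin{proposition}\label{quad}
Let $A$ be symmetric and regular, and put $Q=\xi^\top A\xi$ and $\tilde Q=\tilde\xi^\top A\tilde\xi$.
\begin{enumerate}
\item[(a)] $\Var Q=O(n)$.
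\item[(b)] If the form is affine in each $q_s$ and $n^{-1}\Var\tilde Q\to v$, then $n^{-1/2}(Q-EQ)\toD\mathcal N(0,v)$.
\end{enumerate}
\end{proposition}

\noindent{\bf Proof:} (a) The terms $\xi_j^\top A_{jk}\xi_k$, $j\le k$, are uncorrelated. Indeed, two distinct diagonal terms are independent, and in any other product of two distinct terms some block occurs exactly once. Hence $\Var Q\le c\sum_{j,k}|A_{jk}|^2=O(n)$.

(b) Fix $u\in\mathbb R$ and put $\tau=u/\sqrt n$. Replace $q_n,\dots,q_1$ by $\tilde q_n,\dots,\tilde q_1$, one at a time. The replacement of $q_s$ changes the form from $U+w^\top q_s$ to $U+w^\top\tilde q_s$, where $U$ and $w$ depend only on the other blocks. Each entry of $w$ is linear in those blocks, with coefficients from a row of $2A$, so $E|w|^4\le c$ by Minkowski's inequality.

Now use $|\exp(\ii y)-1-\ii y+y^2/2|\le|y|^3$. The vectors $q_s$ and $\tilde q_s$ are independent of $(U,w)$ and have the same mean and covariance, so the terms of degree at most two cancel:
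\begin{multline*}
\big|E\exp\{\ii\tau(U+w^\top q_s)\}-E\exp\{\ii\tau(U+w^\top\tilde q_s)\}\big|\\
\le|\tau|^3E|w|^3\big(E|q_s|^3+E|\tilde q_s|^3\big)\le cn^{-3/2}.
\end{multline*}
Summing over $s$ gives $E\exp(\ii\tau Q)-E\exp(\ii\tau\tilde Q)\to0$. Since $EQ=E\tilde Q$, it remains to treat $\tilde Q$.

Let $L$ be the square root of the covariance matrix of $\tilde\xi$; it is block diagonal, with blocks $\Sigma_e^{1/2}$ and $\Sigma^{1/2}$. The symmetric matrix $LAL$ is regular. Its $O(n)$ eigenvalues $\lambda_j$ are therefore bounded, because none exceeds the largest absolute row sum in modulus. By diagonalization, $\tilde Q$ has the law of $\sum_j\lambda_jg_j^2$ with independent standard normal $g_j$. Thus $\Var\tilde Q=2\sum_j\lambda_j^2$, and
\begin{align*}
E\exp\{\ii\tau(\tilde Q-E\tilde Q)\}
&=\prod_j\frac{\exp(-\ii\tau\lambda_j)}{(1-2\ii\tau\lambda_j)^{1/2}}\\
&=\exp\Big\{-\tau^2\sum_j\lambda_j^2+O(n|\tau|^3)\Big\}\longrightarrow\exp(-u^2v/2).
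\end{align*}
The continuity theorem gives (b). \hfill$\square$

\medskip
We now return to the model. Put $y_t=\sum_{s=1}^t\Pi_{t-s}q_s$, which is zero for $t\le0$. For $t\ge1$, define
\[
x_t=y^*_{t-1}+e^*_{t-1},\qquad
\vartheta_t=q_t+\sum_{j=0}^r\Theta_je_{t-j},\qquad
W_t=\vartheta_t\otimes x_t.
\]
Then $Z_t=a+BZ^*_{t-1}+\vartheta_t$. Directly from (\ref{RGN}), for $t\ge1$ and $t-h\ge1$,
\begin{equation}\label{mom}
E\vartheta_t\vartheta_{t-h}^\top=R(h),\qquad
E\vartheta_tx_{t-h}^\top=N(h),\qquad
\lim_{t\to\infty}Ex_tx_{t-h}^\top=G(h).
\end{equation}

Let $\alpha_t$ be a fixed coordinate of $x_t$ or of $\vartheta_t$. By stability, the coefficients of $q_s$ and $e_s$ in $\alpha_t$ are bounded by $c\rho^{|t-s|}$ for some $0<\rho<1$. Hence $(\alpha_1,\dots,\alpha_n)^\top=F_\alpha\xi$ with $F_\alpha$ regular. The bound on row sums gives $E\alpha_t^2\le c$, and the bound on column sums gives $\Var\sum_t\alpha_t=O(n)$. If $\beta_t$ is also such a coordinate, then
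\begin{equation}\label{form}
\sum_{t=1}^n\alpha_t\beta_t=\xi^\top A\xi,\qquad\text{where }A=\tfrac12\big(F_\alpha^\top F_\beta+F_\beta^\top F_\alpha\big)\text{ is regular}.
\end{equation}

\begin{proposition}\label{lin}
We have $S-D\toP\Gamma_r(0)$ and
\[
\big[I_p\otimes(S-D)\big]\vect(\widehat B^\top-B^\top)=\frac1n\sum_{t=1}^n(W_t-EW_t)+O_p(n^{-1}).
\]
\end{proposition}

\noindent{\bf Proof:} The matrices $S$ and $S_+-SB^\top$ are the sample covariances of $Z^*_{t-1}$ with itself and with $\vartheta_t$. The sequence $z_t-\mu-y_t$ solves the homogeneous recursion, so its $L^2$ norm decays geometrically. Therefore $Z^*_{t-1}$ differs from $x_t$ by a constant, which does not affect sample covariances, and by terms with summable $L^2$ norms, which affect them by $O_p(n^{-1})$. The sample means of $x_t$ and $\vartheta_t$ are $O_p(n^{-1/2})$. It follows that
\[
S=\frac1n\sum_{t=1}^nx_tx_t^\top+O_p(n^{-1}),\qquad
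S_+-SB^\top=\frac1n\sum_{t=1}^nx_t\vartheta_t^\top+O_p(n^{-1}).
\]
By (\ref{form}), Proposition \ref{quad}(a) and (\ref{mom}), the first relation gives $S\toP G(0)=\Gamma_r(0)+D$. In particular, $S-D$ is invertible with probability tending to one, and then (\ref{est}) gives
\[
(S-D)(\widehat B^\top-B^\top)=S_+-SB^\top+DB^\top.
\]
Since $Ex_t\vartheta_t^\top=N(0)^\top=-DB^\top$ and $\vect(x_t\vartheta_t^\top)=W_t$, the second claim follows on applying $\vect$. \hfill$\square$

\medskip
To finish, fix $\delta\in\mathbb R^{p^2r}$ and let $Q=\delta^\top\sum_{t=1}^nW_t$. By (\ref{form}), this is a quadratic form in $\xi$ with a symmetric regular matrix. \emph{It is affine in each $q_s$, because the only innovation in $\vartheta_t$ is $q_t$, and $q_t$ does not occur in $x_t$.}

To find $\Var\tilde Q$, take the innovations to be normal, which leaves (\ref{mom}) unchanged. Applying (\ref{iss}) entry by entry, we get
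\[
\Cov(W_t,W_{t-h})=R(h)\otimes E(x_tx_{t-h}^\top)+\big[N(h)\otimes N(-h)^\top\big]K.
\]
This vanishes for $|h|>r$, since then $R(h)=0$ and $N(|h|)=0$. For $|h|\le r$, it tends to the $h$th term of (\ref{T}) as $t\to\infty$. Hence $n^{-1}\Var\tilde Q\to\delta^\top T\delta$. Proposition \ref{quad}(b) and the Cram\'er--Wold device give
\[
n^{-1/2}\sum_{t=1}^n(W_t-EW_t)\toD\mathcal N(0,T),
\]
and the theorem follows from Proposition \ref{lin} and Slutsky's lemma. \hfill$\square$

\medskip
If the $r$ presample observations are set to zero instead of following (\ref{err}), then $S$, $S_+$ and hence $\widehat B$ change by $O_p(n^{-1})$. The theorem thus holds under that convention too.

\subsection{Proof of Corollary \ref{wald}}\label{A2}

We have $Z_t-\widehat BZ^*_{t-1}=a+\vartheta_t-(\widehat B-B)Z^*_{t-1}$, with $\widehat B\toP B$ and $S=O_p(1)$. The sample covariance of these vectors therefore has the same limit in probability as that of the $\vartheta_t$. By (\ref{form}) and Proposition \ref{quad}(a), this limit is $R(0)=\Sigma+\Sigma_e+BDB^\top$, so $\widehat\Sigma\toP\Sigma$. The series for $\gamma(h)$ converges uniformly near the true $(B,\Sigma)$, so $\Phi$ is continuous there and $\widehat\Phi\toP\Phi$. Theorem \ref{main} and Slutsky's lemma complete the proof. \hfill$\square$

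\subsection{Martingale difference innovations}\label{A3}

This extension is not used above. In Theorem \ref{main}, mutual independence of the $q_t$ may be weakened to
\[
E(q_t\mid q_1,\dots,q_{t-1})=0,\qquad E(q_tq_t^\top\mid q_1,\dots,q_{t-1})=\Sigma.
\]
Only Proposition \ref{quad} used more than the first two moments of $\xi$. For part (a), write $Q$ as the sum over $j$ of $\xi_j^\top A_{jj}\xi_j+2\xi_j^\top\sum_{k<j}A_{jk}\xi_k$. After centering, these $2n+r$ terms are martingale differences. Their variances are bounded, by the Minkowski and Cauchy--Schwarz inequalities.

For part (b), the order of replacement ensures that the only original innovations in $(U,w)$ are $q_1,\dots,q_{s-1}$. The terms of degree at most two therefore still cancel. Bound the Taylor remainder by $\min(y^2,|y|^3)\le|y|^{8/3}$. Since $E(|w|^4|q_s|^2)=E|w|^4\operatorname{tr}\Sigma$, H\"older's inequality gives
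\[
E(|w||q_s|)^{8/3}\le\big\{E(|w|^4|q_s|^2)\big\}^{2/3}\big\{E|q_s|^4\big\}^{1/3}\le c,
\]
and the same holds for $\tilde q_s$. The $n$ replacements cost $O(n\cdot n^{-4/3})=o(1)$ in total, and the rest of the proof is unchanged.

\begin{thebibliography}{99}

\bibitem[Anderson et al.(2019)]{anderson} Anderson, B.D.O., Deistler, M. and Dufour, J.-M. (2019). On the sensitivity of Granger causality to errors-in-variables, linear transformations and subsampling. \emph{J. Time Ser. Anal.} 40, 102--123.

\bibitem[Brockwell and Davis(1991)]{bd} Brockwell, P.J. and Davis, R.A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.

\bibitem[Chanda(1996)]{chanda} Chanda, K.C. (1996). Asymptotic properties of estimators for autoregressive models with errors in variables. \emph{Ann. Statist.} 24, 423--430.

\bibitem[Chatterjee(2005)]{chatterjee} Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

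\bibitem[Gordin(1969)]{gordin} Gordin, M.I. (1969). The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1174--1176.

\bibitem[G\"otze and Tikhomirov(1999)]{gt} G\"otze, F. and Tikhomirov, A.N. (1999). Asymptotic distribution of quadratic forms. \emph{Ann. Probab.} 27, 1072--1098.

\bibitem[Granger(1969)]{granger} Granger, C.W.J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.

\bibitem[Hannan(1976)]{hannan} Hannan, E.J. (1976). The asymptotic distribution of serial covariances. \emph{Ann. Statist.} 4, 396--399.

\bibitem[Isserlis(1918)]{isserlis} Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. \emph{Biometrika} 12, 134--139.

\bibitem[Kelejian and Prucha(2001)]{kp} Kelejian, H.H. and Prucha, I.R. (2001). On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{J. Econometrics} 104, 219--257.

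\bibitem[Lindeberg(1922)]{lindeberg} Lindeberg, J.W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15, 211--225.

\bibitem[L\"utkepohl(2005)]{lutkepohl} L\"utkepohl, H. (2005). \emph{New Introduction to Multiple Time Series Analysis}. Springer.

\bibitem[Lyu et al.(2020)]{lyu} Lyu, X., Kang, J. and Li, L. (2020). Statistical inference for high-dimensional vector autoregression with measurement error. arXiv:2009.08011.

\bibitem[Mossel et al.(2010)]{moo} Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Ann. of Math.} 171, 295--341.

\bibitem[Nalatore et al.(2007)]{nalatore} Nalatore, H., Ding, M. and Rangarajan, G. (2007). Mitigating the effects of measurement noise on Granger causality. arXiv:0711.2855.

\bibitem[Patriota et al.(2009)]{psb} Patriota, A.G., Sato, J.R. and Blas Achic, B.G. (2009). Vector autoregressive models with measurement errors for testing Ganger [sic] causality. arXiv:0911.5628.

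\bibitem[Rotar'(1973)]{rotar} Rotar', V.I. (1973). Some limit theorems for polynomials of second order. \emph{Teor. Veroyatnost. i Primenen.} 18, 527--534.

\bibitem[Staudenmayer and Buonaccorsi(2005)]{sb} Staudenmayer, J. and Buonaccorsi, J.P. (2005). Measurement error in linear autoregressive models. \emph{J. Amer. Statist. Assoc.} 100, 841--852.

\end{thebibliography}

\end{document}
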